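# OPTIMAL RATES OF CONVERGENCE TO THE IDENTIFIED SET FOR MIXTURES OF DISCRETE EXPONENTIAL FAMILIES WITH REGULARLY DECAYING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference about a mixing distribution $G$ on $[0,\infty)$ from $n$ observations with probability function $\int C(\theta)q(x)\theta^x dG(\theta)$. We assume that $q(x)^{-1/x}$ grows regularly and at most like a power of $x$, and that $\sum_x q(x)^{1/(2x)}<\infty$. Such mixtures are not identifiable. Let $t_n=\sum_{x>\log n}q(x)^{1/(2x)}$. For every bounded loss that is Lipschitz in a weighted total variation distance, the minimax risk exceeds that of a statistician who knows the law of the data by $O(t_n)$, and this order is exact for an explicit linear functional. At every $G$ that is not identified, every honest confidence set overshoots the identified set by at least a multiple of $t_n$. When $q(x)$ decays like $(x!)^{-\beta}$, $\beta>2$, we have $t_n\asymp(\log n)^{1-\beta/2}$, and a confidence set with no tuning parameter attains this bound under a tail expansion. The expansion holds for lognormal and Pareto mixtures of Conway–Maxwell–Poisson distributions.

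**Key words and phrases:** Mixing distribution, partial identification, discrete exponential family, indeterminate moment problem, rate of convergence.

## 1. Introduction

Suppose that counts $X_1,\ldots,X_n$ are drawn independently from the mixture

$$f(x;G)=\int f(x|\theta)dG(\theta),\qquad f(x|\theta)=C(\theta)q(x)\theta^x,\quad x=0,1,\ldots. \tag{1}$$

The coefficients $q(x)>0$ are known, $q(0)=1$, and $A(\theta)=1/C(\theta)=\sum_xq(x)\theta^x$ is finite for all $\theta$. The unknown $G$ belongs to the class $\mathcal G$ of all distributions on $[0,\infty)$.

Loh and Zhang (1996, Section 5) considered coefficients that decay no faster than $(x!)^{-\beta}$, $0<\beta<2$. Under regularity and tail conditions, their kernel estimator of a mixing density with $\alpha$ derivatives converges at the rate $(\log n)^{-\alpha(1-\beta/2)}$. The exponent vanishes at $\beta=2$. Beyond that value the law of the data need not determine $G$, and the most that one can learn is the identified set

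$$I(G)=\{H\in\mathcal G: f(x;H)=f(x;G)\ \text{for all }x\}. \tag{2}$$

This happens in models that are used in practice, such as the Conway–Maxwell–Poisson model for strongly underdispersed counts with a normal random effect.

We ask how quickly a sample reveals what can be learned. Under the conditions (4) and (5) below, the answer is given by the tail of the Carleman series,

$$t_n=\sum_{x>\log n}q(x)^{1/(2x)}. \tag{3}$$

Section 2 bounds the distance between a simple confidence set and $I(G)$. The bound is $O((\log n)^{1-\beta/2})$ when $\beta>2$ and $C(\theta)dG(\theta)$ has a regular tail. Section 3 makes no assumption on $G$, and shows that sampling adds only $O(t_n)$ to the minimax risk of any bounded Lipschitz decision problem. Section 4 gives matching lower bounds for confidence sets, for the minimax risk of a linear functional, and for estimation of $I(G)$. The proofs occupy Appendices I–III.

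Thus giving up identification does not remove the logarithmic difficulty found by Loh and Zhang, but it does change its nature. The rate no longer involves a degree of smoothness, and the convergence takes place in weighted total variation. The main tool is Lemma 1, which bounds the total variation distance from any solution of a truncated Stieltjes moment problem to the solutions of the full problem.

Rates for identifiable models were obtained by Zhang (1995), Hengartner (1997), Roueff and Rydén (2005), and Han, Miao and Shen (2021), among others. As in much of that work, our lower bounds rest on matching moments. Sapatinas (1995) and Stoyanov and Lin (2011) related the identifiability of (1) to the Stieltjes moment problem. Intervals for binomial mixtures, which are not identifiable either, go back to Lord and Cressie (1975). The confidence set that we use is the $F$-localization of Ignatiadis and Wager (2022). Chernozhukov, Hong and Tamer (2007) obtained nearly parametric rates for finite-dimensional identified sets under regularity conditions. We know of no earlier rate for a nonidentifiable mixture (1).

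We write $P_G$ and $E_G$ for probability and expectation under $G$, and use (1) also for finite measures $G$. The letters $c,c'$ denote positive constants which may change from line to line. The relation $u\asymp v$ means $cv\le u\le c'v$, and $\|\cdot\|_p$ is the Lebesgue $L^p$-norm.

## 2. Confidence Sets

We assume throughout that

$$B^{-x}\le q(x)\tau(x)^x\le B^x,\quad x\ge1,\qquad \tau(x)/x^{\beta_1}\ \text{is nondecreasing},\quad \tau(x)/x^{\beta_2}\ \text{is nonincreasing}, \tag{4}$$

for a positive function $\tau$ on $[1,\infty)$ and constants $B\ge1$ and $0<\beta_1\le\beta_2$, and that

$$\sum_{x\ge1}q(x)^{1/(2x)}<\infty. \tag{5}$$

If (5) fails, the model is identifiable by Carleman's criterion. For $\tau(x)=x^\beta$, (4) is a two-sided form of condition (17) of Loh and Zhang (1996). In that case (5) means $\beta>2$, and $t_n\asymp(\log n)^{1-\beta/2}$.

Fix an integer $r\ge1$. Define a distance, and the excess of a set $\mathcal S\subset\mathcal G$ over $I(G)$, by

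$$d(G,H)=\int(1+\theta)^rC(\theta)\,d|G-H|(\theta),\qquad \mathrm{ex}(\mathcal S,G)=\sup_{H\in\mathcal S}\ \inf_{H'\in I(G)}d(H,H'). \tag{6}$$

The distance $d$ is bounded on $\mathcal G$, and for densities it is a weighted $L^1$-distance. If $I(G)\subset\mathcal S$, the excess is the Hausdorff distance $d_H(\mathcal S,I(G))$.

Our lower bounds use the functional

$$\psi(G)=\int\frac{C(\theta)}{1+\theta}dG(\theta)=f(0;G)\,E_G\{(1+\theta)^{-1}\mid X_1=0\}. \tag{7}$$

Let $\omega(G)$ be the length of the interval $\psi(I(G))$. We say that $G$ is identified if $I(G)=\{G\}$. This holds if and only if $\omega(G)=0$; see Appendix I.

**Remark.** For distribution functions $G,H\in\mathcal G$ and $1\le p\le\infty$,

$$c|\psi(G)-\psi(H)|\le\|C(\theta)\{G(\theta)-H(\theta)\}\|_p\le c'd(G,H). \tag{8}$$

Hence all our theorems remain true, with other constants, when $d$ is replaced by this weighted $L^p$-distance.

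Let $F_n$ be the empirical distribution function of the counts, and let $F(\cdot;H)$ be the distribution function of $f(\cdot;H)$. Put

$$\mathcal C_n=\Big\{H\in\mathcal G:\ \sup_x|F_n(x)-F(x;H)|\le\sqrt{\log(2n)/(2n)}\Big\}. \tag{9}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), $P_G\{I(G)\subset\mathcal C_n\}\ge1-1/n$ for every $G$.

Suppose that $G$ has infinite support. Let $\sigma$ be the symmetric measure on the real line whose image under $\eta\mapsto\eta^2$ is $C\,dG$, and let $p_0,p_1,\ldots$ be its orthonormal polynomials. With $i=\sqrt{-1}$, define

$$K_m=K_m(G)=\sum_{k=0}^m|p_k(i)|^2,\qquad \Delta_m=\Delta_m(G)=K_\infty/K_m-1. \tag{10}$$

Then $K_\infty=1/\omega(G)$, so $\Delta_m\to0$ whenever $G$ is not identified.

**Theorem 1.** *Assume* (4) *and* (5), *and let* $\gamma,M>0$. *There are constants* $c,c',n_0$ *with the following property. If* $G$ *is not identified and* $dG\ge C^\gamma(\theta)d\theta$ *on* $[M,\infty)$, *then for* $n\ge n_0$ *and* $m=\lfloor c\log n\rfloor$,

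$$P_G\big\{I(G)\subset\mathcal C_n,\ \ \mathrm{ex}(\mathcal C_n,G)\le c'(\Delta_m(G)+e^{-m})\big\}\ge1-1/n.$$

The next theorem bounds $\Delta_m$. It places no restriction on $G$ in bounded intervals.

**Theorem 2.** *Let* $\beta>2$. *Suppose that* $G$ *has a density* $g$ *on some half-line and that, as* $\theta\to\infty$,

$$-\log\{C(\theta)g(\theta)\}=\gamma_0\theta^{1/\beta}+R(\theta)+O(\theta^{-\epsilon}), \tag{11}$$

*where* $\gamma_0,\epsilon>0$ *and* $R$ *is a finite linear combination of* $1$, $\log\theta$, $(\log\theta)^2$ *and powers* $\theta^s$ *with* $0<s<1/\beta$. *Then* $G$ *is not identified, and* $\Delta_m(G)=O(m^{1-\beta/2})$.

**Corollary 1.** *Suppose that* (4) *holds with* $\tau(x)=x^\beta$, $\beta>2$, *and that* $G$ *satisfies* (11). *There is a constant* $c'$ *such that, for large* $n$, *with probability at least* $1-1/n$,

$$I(G)\subset\mathcal C_n\qquad\text{and}\qquad d_H(\mathcal C_n,I(G))\le c'(\log n)^{1-\beta/2}.$$

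*On this event the confidence band* $\{H(\theta):H\in\mathcal C_n\}$ *extends beyond the sharp bounds for* $G(\theta)$ *by at most* $c'A(\theta)(\log n)^{1-\beta/2}$, *for all* $\theta$ *simultaneously.*

**Example 1.** (Conway–Maxwell–Poisson) Let $q(x)=(x!)^{-\beta}$ with $\beta>2$; see Shmueli et al. (2005). Gaunt et al. (2019) showed that

$$A(\theta)=c\,\theta^{(1-\beta)/(2\beta)}\exp(\beta\theta^{1/\beta})\{1+O(\theta^{-1/\beta})\}.$$

Hence (11) holds for the lognormal, Pareto, inverse gamma, beta prime and log-logistic distributions. None of them is identified, and Corollary 1 applies to each.

## 3. Arbitrary Mixing Distributions

Without conditions on $G$, the convergence of $\mathcal C_n$ to $I(G)$ can be arbitrarily slow (Theorem 4 (iii)). Nevertheless, $\mathcal C_n$ always lies close to some identified set.

**Theorem 3.** *Assume* (4) *and* (5). *There are constants* $c',n_0$ *such that, for* $n\ge n_0$ *and every sample for which* $\mathcal C_n$ *is nonempty, some* $\hat G\in\mathcal G$ *satisfies* $\mathrm{ex}(\mathcal C_n,\hat G)\le c't_n$.

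Consider a loss $\ell(G,\xi)$, where $\xi$ ranges over an arbitrary set of actions. Define

$$R_n=\inf_{\hat\xi}\sup_{G\in\mathcal G}E_G\,\ell(G,\hat\xi(X_1,\ldots,X_n)),\qquad R_\infty=\sup_{G\in\mathcal G}\ \inf_\xi\ \sup_{H\in I(G)}\ell(H,\xi). \tag{12}$$

Thus $R_\infty$ is the minimax risk of a statistician who is told $f(\cdot;G)$.

**Corollary 2.** *Assume* (4) *and* (5). *If* $\ell$ *is bounded and* $|\ell(G,\xi)-\ell(H,\xi)|\le c'd(G,H)$ *for all* $G,H,\xi$, *then* $R_n\le R_\infty+O(t_n)$. *The bound is achieved by any rule that minimizes* $\sup_{H\in\mathcal C_n}\ell(H,\xi)$ *to within* $1/n$.

The corollary applies to estimation of $G$ under $d$ and under the weighted $L^p$-losses in (8). It also applies to estimation of $\int\varphi\,dG$ for every Borel function with $|\varphi(\theta)|\le(1+\theta)^rC(\theta)$.

**Example 2.** (Near the threshold) Let $q(x)=\{x\log^s(x+1)\}^{-2x}$ for $x\ge1$, where $s>1$. Then (4) and (5) hold, and $t_n\asymp(\log\log n)^{1-s}$.

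## 4. Optimal Rate of Convergence

A confidence set $\mathcal S_n$ is honest at level $1-\alpha$ if $P_H\{H\in\mathcal S_n\}\ge1-\alpha$ for all $H\in\mathcal G$. Honest intervals for $\psi$ are defined in the same way.

**Theorem 4.** *Assume* (4) *and* (5). *There is a constant* $c>0$ *for which the following statements hold.*

(i) *Let* $G$ *be any distribution that is not identified. For large* $n$, *every honest set at level* $1-\alpha$ *satisfies*

$$P_G\{\mathrm{ex}(\mathcal S_n,G)\ge c\,\omega(G)t_n\}\ge1-\alpha-1/n. \tag{13}$$

*Also, every honest interval for* $\psi$ *has length at least* $\omega(G)(1+ct_n)$ *with* $P_G$-*probability at least* $1-2\alpha-1/n$.

(ii) *For the loss* $|\xi-\psi(G)|$, $0\le\xi\le1$, *we have* $R_\infty>0$, *and* $R_n\ge R_\infty+ct_n$ *for large* $n$.

(iii) *For every sequence* $\epsilon_n\to0$ *there is a* $G$, *not identified, such that* (13) *holds for all large* $n$ *with* $\epsilon_n$ *in place of* $c\,\omega(G)t_n$.

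By (i), the rate in Corollary 1 is optimal at each $G$ to which it applies. By (ii) and Corollary 2, $R_n-R_\infty\asymp t_n$ for $\psi$. We do not prove such a lower bound for every loss in Corollary 2. In particular, we do not prove one for the minimax risk under the global losses.

The rate is not an artifact of requiring honesty over all of $\mathcal G$: it is also the minimax rate for estimating $I(G)$. Some restriction on $G$ is needed here, because compactly supported distributions are identified and are dense in total variation. For $\tau(x)=x^\beta$, let

$$\mathcal G_\beta(\gamma,M)=\{G:\ dG\ge C^\gamma d\theta\ \text{on }[M,\infty),\ \ \Delta_m(G)\le Mm^{1-\beta/2}\ \text{for all }m\ge1\}.$$

Every $G$ satisfying (11) belongs to one of these classes.

**Theorem 5.** *Suppose that* (4) *holds with* $\tau(x)=x^\beta$, $\beta>2$. *For all sufficiently large* $\gamma$ *and* $M$,

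$$\inf_{\hat I}\ \sup_{G\in\mathcal G_\beta(\gamma,M)}E_G\,d_H(\hat I,I(G))\asymp(\log n)^{1-\beta/2},$$

*where the infimum is over all estimators whose values are nonempty subsets of* $\mathcal G$.

The alternatives behind Theorem 4 are constructed as follows. Take $m$ of order $\log n$. Let $C\,dH^0$ and $C\,dH^1$ be two consecutive quadrature measures that reproduce the moments of $C\,dG$ up to order $2m$. Their higher moments are wrong, so we replace their tails by that of $G$:

$$H_j\propto\chi H^j+(1-\chi)G,\quad j=0,1,\qquad \chi(\theta)=(1-\theta/T)_+^m,\quad T=\lambda\tau(m). \tag{14}$$

The constant $\lambda$ is fixed in Lemma 3. A sample of size $n$ cannot distinguish $H_0$ and $H_1$ from $G$. Yet their values of $\psi$ differ by about $1/K_{2m+1}$, which exceeds $\omega(G)=1/K_\infty$.

## Appendix I. The Moment Problem

Let $\mu=C\,dG$, with moments $\mu_x=f(x;G)/q(x)$. Any measure $\mu'$ on $[0,\infty)$ with the same moments has $\int A\,d\mu'=\sum_xq(x)\mu_x=1$. Hence $H\mapsto C\,dH$ maps $I(G)$ onto the set of all solutions of this Stieltjes moment problem. We recall some classical facts; see Akhiezer (1965) and Schmüdgen (2017).

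Let $\mu$ be a measure on $[0,\infty)$ with finite moments, and define $\sigma,p_k,K_m,\Delta_m$ as in Section 2. Then $\eta p_k=a_kp_{k+1}+a_{k-1}p_{k-1}$ with $a_k>0$. The *Stieltjes coefficients* of $\mu$ are defined by

$$h_0=1/\mu_0,\qquad h_kh_{k+1}=a_k^{-2}.$$

The sequence terminates if $\mu$ has finite support. The vectors $(h_0,\ldots,h_m)$ and $(\mu_0,\ldots,\mu_m)$ determine each other, and every finite or infinite positive sequence arises from some $\mu$.

The moments satisfy the path formula (Flajolet (1980))

$$\mu_x=\mu_0\sum_{\text{paths}}\ \prod_{\text{steps }k\to k+1}a_k^2. \tag{15}$$

The sum is over paths on $\{0,1,\ldots\}$ from $0$ to $0$ with $2x$ steps of size $\pm1$. Let $\mu^{(m)}$ be the measure with the terminating sequence $h_0,\ldots,h_m$. By (15), its moments equal those of $\mu$ up to order $m$, and never exceed them.

The polynomials $y_k=p_k/\sqrt{h_k}$ satisfy $y_{k+1}+y_{k-1}=\eta h_ky_k$, with $y_{-1}=0$ and $y_0=1$. Thus $y_k(i)=i^kY_k$, where

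$$Y_{k+1}=Y_{k-1}+h_kY_k,\qquad K_m=\sum_{k\le m}h_kY_k^2=Y_mY_{m+1}. \tag{16}$$

The numbers $\int(1+\theta)^{-1}d\mu^{(m)}$ are the convergents of the continued fraction $1/(h_0+1/(h_1+\cdots))$, so

$$\Big|\int(1+\theta)^{-1}d(\mu^{(m)}-\mu^{(m-1)})\Big|=1/K_m. \tag{17}$$

For every solution of the moment problem, the integral of $(1+\theta)^{-1}$ lies between consecutive convergents. Weak limit points of the $\mu^{(m)}$ are solutions. Therefore $\omega(G)=1/K_\infty$. By Stieltjes' theorem the solution is unique if and only if $\sum h_k=\infty$, which by (16) is equivalent to $K_\infty=\infty$.

Finally, the set of solutions is convex and weakly compact. By the M. Riesz extension theorem, every continuous $\varphi$ of polynomial growth satisfies

$$\max_{\text{solutions }\mu''}\int\varphi\,d\mu''=\inf\Big\{\int P\,d\mu:\ P\text{ a polynomial},\ P\ge\varphi\text{ on }[0,\infty)\Big\}. \tag{18}$$

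**Lemma 1.** *Let* $\mu$ *have infinite support and* $K_\infty<\infty$. *Let* $\mu'$ *be a measure on* $[0,\infty)$ *whose moments agree with those of* $\mu$ *up to order* $m\ge r+1$. *Then some measure* $\mu''$ *on* $[0,\infty)$ *has all the moments of* $\mu$ *and satisfies*

$$\int(1+\theta)^rd|\mu'-\mu''|\le17\,\Delta_m\int(1+\theta)^{r+1}d\mu.$$

**Proof.** Write $\Delta=\Delta_m$. We may assume $\Delta<1$, since otherwise $\mu''=\mu$ will do. The symmetrization $\sigma'$ of $\mu'$ agrees with $\sigma$ on polynomials of degree at most $2m$. Put $\Omega=\{|\eta|\le1/\Delta\}$ and $S(\eta)=\sum_{k>m}p_k^2(\eta)$.

Let $z_k=y_k(\eta)/Y_k$. By the recurrence and (16), for $k>m$,

$$|z_{k+1}|\le|z_{k-1}|+|\eta|\,|z_k|\,|p_k(i)|^2/K_m.$$

Hence $|z_k|\le e^{\Delta|\eta|}\max(|z_m|,|z_{m+1}|)$ for $k\ge m$. Since $p_k^2(\eta)=|p_k(i)|^2z_k^2$, we have $S\le e^2\Delta K_m(z_m^2+z_{m+1}^2)$ on $\Omega$. The Christoffel–Darboux formula gives

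$$\Big|\sum_{k\le m}p_k(\eta)p_k(i)\Big|^2=K_m^2\,\frac{z_m^2+z_{m+1}^2}{1+\eta^2},$$

and the left side has $\sigma'$-integral $K_m$. Therefore

$$\int_\Omega\frac{S(\eta)}{1+\eta^2}\,d\sigma'\le e^2\Delta. \tag{19}$$

Let $W=(1+\theta)^r$, with $\theta=\eta^2$. Let $\varphi$ be continuous with $0\le\varphi\le2W$, and let $P\ge\varphi$ be a polynomial. Since $P(\eta^2)\ge0$ on the real line, $P(\eta^2)=|F(\eta)|^2$ for a complex polynomial $F$.

Let $F_m$ be the projection of $F$ in $L^2(\sigma)$ on the polynomials of degree at most $m$, and let $u$ be the norm of $F-F_m$. Then $\sqrt\varphi\le|F_m|+u\sqrt S$, which implies $\varphi\le|F_m|^2+2u\sqrt{S\varphi}$. Also $\int|F_m|^2d\sigma'=\int P\,d\mu-u^2$. Consequently,

$$\begin{aligned}\int\varphi\,d\mu'-\int P\,d\mu&\le-u^2+2u\int_\Omega\sqrt{2SW}\,d\sigma'+2\int_{\Omega^c}W\,d\sigma'\\&\le2\Big(\int_\Omega\sqrt{SW}\,d\sigma'\Big)^2+2\Delta^2\int\eta^2W\,d\sigma'\ \le\ 17\Delta\int(1+\theta)W\,d\mu,\end{aligned}$$

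by the Cauchy–Schwarz inequality and (19). Call the last bound $\delta$.

Now apply (18), and subtract $W$ from $\varphi$. We find that $\int\varphi\,d\mu'\le\max_{\mu''}\int\varphi\,d\mu''+\delta$ for all continuous $\varphi$ with $|\varphi|\le W$. The sum of the set $\{W\mu''\}$ and the total variation ball of radius $\delta$ is convex and weak-star compact. By the separation theorem it contains $W\mu'$. $\square$

## Appendix II. Proofs of the Upper Bounds

Put $t(m)=\sum_{x>m}\tau(x)^{-1/2}$. By (4), $t(2m)\asymp t(m)\ge cm/\sqrt{\tau(m)}\ge cm^{1-\beta_2/2}$. Hence, when $m\asymp\log n$,

$$t(m)\asymp t_n,\qquad m/\tau(m)+e^{-cm}=o(t_n). \tag{20}$$

For each fixed $s>0$,

$$\log A(s\tau(m))=O(m). \tag{21}$$

Indeed, by (4), $q(x)\{s\tau(m)\}^x$ is at most $2^{-x}$ once $x$ exceeds a fixed multiple of $m$, and it is $e^{O(m)}$ before that. Also $A(2B\tau(m))\ge2^m$. In particular, if $\tau(x)=x^\beta$, then $\log A(\theta)\asymp\theta^{1/\beta}$ for $\theta\ge1$.

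**Proof of (8).** Since $\theta A'/A\to\infty$, we have $C(\theta)\le c'C(s)(1+s)^2/(1+\theta)^2$ for $\theta\ge s$. Minkowski's inequality gives the upper bound. Next, $\tau(m)\ge cm^2$. By (21) and the convexity of $\log A(e^u)$, we get $\theta A'/A\le\log A(e\theta)=O(\sqrt\theta)$ for $\theta\ge1$. The derivative of $C(\theta)/(1+\theta)$ is therefore $O(C(\theta)(1+\theta)^{-3/2})$. Integration by parts and Hölder's inequality give the lower bound. $\square$

**Lemma 2.** *There is a constant* $c_0>0$ *such that, if* $m\ge1$ *and* $|e_x|\le\epsilon$ *for* $0\le x\le m$, *then some function* $v$ *supported on* $[\tau(m),2\tau(m)]$ *satisfies* $|v|\le\epsilon e^{c_0m}$ *and* $\int f(x|\theta)v(\theta)d\theta=e_x$ *for* $0\le x\le m$.

**Proof.** Put $u(s)=(Cv)(s\tau(m))$. We need $\int_1^2s^xu(s)ds=e_x/\{q(x)\tau(m)^{x+1}\}$ for $x\le m$, and these numbers are $O(\epsilon B^m)$. Take $u$ to be a polynomial of degree at most $m$, expanded in the orthonormal Legendre polynomials of $[1,2]$. Their coefficients are $e^{O(m)}$, so $|u|\le\epsilon e^{O(m)}$. Now use (21). $\square$

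**Lemma 3.** *There are constants* $\lambda\ge2$ *and* $c_1,c_2>0$ *such that* $\chi$ *in* (14) *has the following properties for large* $m$. *Let* $H,H'$ *be measures of mass at most one with* $|f(x;H)-f(x;H')|\le\epsilon$ *for* $x\le2m$. *Then*

(a) $|f(x;\chi H)-f(x;\chi H')|\le\epsilon e^{c_1m}+e^{-(c_0+2)m}$ *for* $x\le m$;

(b) $\sum_{x>m/2}f(x;\chi H)\le e^{-c_2m}$;

(c) $d(H,\chi H)\le c'm/\tau(m)$.

**Proof.** Let $U=B\tau(2m)$. For $y\le2m$, the $y$th moments of $C\,dH$ and $C\,dH'$ are at most $U^y$ and differ by at most $\epsilon U^y$. Expand $(1-\theta/T)^m$ in powers of $\theta$, and note that it differs from $\chi$ by at most $(\theta/T)^m$. The left side of (a) is then at most

$$q(x)U^x\{\epsilon(1+U/T)^m+2(U/T)^m\}.$$

Here $q(x)U^x\le A(U)=e^{O(m)}$ and $U/T\le2^{\beta_2}B/\lambda$. This gives (a) for large $\lambda$.

If $\theta\le\tau(m/2)/(2B)$, then $f(x|\theta)\le2^{-x}$ for $x>m/2$. For all other $\theta$ we have $\chi(\theta)\le e^{-cm}$. This proves (b). Part (c) follows from $1-\chi\le m\theta/T$. $\square$

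**Lemma 4.** *Let* $H$ *have mass at most two and infinite support. Let* $D_k=\mu_0a_0^2\cdots a_{k-1}^2$, $k\ge1$, *be formed from* $\mu=C\,dH$. *Then* $D_k\le2\{B\tau(k)\}^k$. *If* $dH\ge e^{-2k}d\theta$ *on* $[\tau(k),2\tau(k)]$, *then also* $D_k\ge\{c\tau(k)\}^k$.

**Proof.** The number $D_k$ is the minimum of $\int P^2d\sigma$ over monic polynomials of degree $k$. The choice $P=\eta^k$ gives the upper bound. On an interval of length $l$, every such $P$ has $\int P^2d\eta\ge l(l/4)^{2k}$, as the Legendre polynomials show. Apply this to $[\sqrt{\tau(k)},\sqrt{2\tau(k)}]$ and use (21). $\square$

Any two members of $\mathcal C_n$ have probability functions that differ by at most $\epsilon_n^*=4\sqrt{\log(2n)/(2n)}$.

**Proof of Theorem 1.** Suppose that $G,H\in\mathcal C_n$. Take $v$ from Lemma 2 with $e_x=f(x;G)-f(x;H)$. By (21), if $c$ is small and $n$ is large, then $|v|\le e^{-m}C^\gamma(2\tau(m))$ and $\tau(m)\ge M$. Hence

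$$H'=(1-e^{-m})(H+v\,d\theta)+e^{-m}G$$

is a nonnegative measure, and $d(H,H')=O(e^{-m})$. The moments of $C\,dH'$ and $C\,dG$ agree up to order $m$. Lemma 1 gives $H''\in I(G)$ with $d(H',H'')\le c'\Delta_m$. $\square$

**Proof of Theorem 2.** *Step 1. Approximation of the weight.* Define $\mathcal TN(\theta)=\int_1^\infty N(s)\theta\{s(s+\theta)\}^{-1}ds$. Up to additive constants and $O(1/\theta)$, the transforms of $1$, $\log s$ and $s^a$ $(0<a<1)$ are $\log\theta$, $(\log\theta)^2/2$ and $\pi\theta^a/\sin(\pi a)$. Changing $N$ on a bounded interval changes $\mathcal TN$ by a constant plus $O(1/\theta)$.

Assume, as we may, that $\epsilon<1/\beta$. By (11), there is a continuous strictly increasing $N$ with $N(1)=0$, with $sN'(s)\asymp s^{1/\beta}$ for large $s$, and with

$$\mathcal TN(\theta)=-\log\{\sqrt\theta\,C(\theta)g(\theta)\}+\text{const}+O(\theta^{-\epsilon}).$$

Let $s_j=N^{-1}(j)$. Choose $b_j>0$ with $b_j^2\in(s_{j-1},s_j)$ so that $N_0(s)=\#\{j:b_j^2\le s\}$ and $N$ have the same integral against $ds/s$ on every $[s_{j-1},s_j]$. Then $b_j\asymp j^{\beta/2}$ and $\int_1^s(N_0-N)du/u=O(s^{-1/\beta})$. Integration by parts gives $\mathcal T(N_0-N)=O(\theta^{-1/\beta})$.

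Put $\Phi(z)=\prod_j(1-iz/b_j)$, so that $\log|\Phi(\eta)|^2=\mathcal TN_0(\eta^2)$. For large $|\eta|$ the density of $\sigma$ is $|\eta|(Cg)(\eta^2)$. Multiplying $\sigma$ by a constant does not affect $\Delta_m$. We may thus assume that

$$\sigma(d\eta)=|\Phi(\eta)|^{-2}\{d\eta+\rho(d\eta)\},$$

where the signed measure $\rho$ is locally finite and has a density $O(|\eta|^{-\epsilon})$ for large $|\eta|$.

*Step 2. Evaluation at $i$.* Write $F^\#(z)=\overline{F(\bar z)}$. Let $\mathcal H$ be the space of entire $F$ for which $F/\Phi$ and $F^\#/\Phi$ lie in the Hardy space $H^2$ of the upper half-plane, with norm $\|F/\Phi\|_2$. It contains all polynomials. It is a Hilbert space with reproducing kernel $\Phi(\eta)\overline{\Phi(y)}Q(\eta,y)$ (de Branges (1968)), where

$$Q(\eta,y)=\frac{1-\Theta(\eta)\overline{\Theta(y)}}{2\pi i(\bar y-\eta)},\qquad\Theta=\Phi^\#/\Phi.$$

Thus $Q$ is the kernel of an orthogonal projection in $L^2(d\eta)$. On the real line $|\Theta|=1$ and $|\Theta'|\le2\sum1/b_j$, so $|Q(\eta,y)|\le c'/(1+|\eta-y|)$. In particular, $\|F/\Phi\|_\infty\le c'\|F/\Phi\|_2$ on $\mathcal H$.

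The $L^2(\sigma)$-norm is therefore dominated by the norm of $\mathcal H$. The two norms are in fact equivalent. Otherwise there would be unit vectors $F_j\in\mathcal H$ with $\int_{|\eta|>l}|F_j/\Phi|^2d\eta\to0$ for some fixed $l$. By normality and the identity theorem they would tend to zero locally uniformly, which is a contradiction.

Hence some $F_0\in\mathcal H$ satisfies $\int F\bar F_0\,d\sigma=F(i)$ for all $F\in\mathcal H$. Taking $F$ to be a reproducing kernel shows that the bounded function $u=F_0/\Phi$ solves

$$u(\eta)=\overline{\Phi(i)}\,Q(\eta,i)-\int Q(\eta,y)u(y)\rho(dy). \tag{22}$$

If $u(y)=O(|y|^{-s})$ with $0\le s\le1-\epsilon$, then (22) gives $u(\eta)=O(|\eta|^{-s-\epsilon}\log|\eta|)$. After finitely many repetitions, we find that $u\rho$ is a finite measure, with a density $O(1/|y|)$ for large $|y|$.

*Step 3. Polynomial approximation.* Let $\Phi_m$ be the product of the first $m$ factors of $\Phi$, and define $\Theta_m$ and $Q_m$ accordingly. Then $\Phi_mQ_m(\cdot,y)$ is a polynomial of degree less than $m$. Put $t=\sum_{j>m}1/b_j\asymp m^{1-\beta/2}$, and take $m$ large.

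In the closed upper half-plane, $V=\Phi_m/\Phi$ and $\Theta/\Theta_m$ are bounded by one, and their derivatives are bounded by $t$ and $2t$ respectively. Both equal one at the origin. For $y=i$, and for real $|y|\le1/(2t)$, it follows that $|V(y)|\ge1/2$ and

$$|Q(\eta,y)-V(\eta)V(y)^{-1}Q_m(\eta,y)|\le c'\min(t,|\eta-y|^{-1}).$$

The right side has $L^2(d\eta)$-norm $O(\sqrt t)$.

In (22), replace $Q$ by this approximation for these values of $y$. Discard the integral over $|y|>1/(2t)$. Since $Q$ is a projection kernel, the squared norm of the discarded term is at most $c'\int_{1/(2t)}^\infty y^{-2}dy=O(t)$. We obtain a polynomial $P$ of degree less than $m$ with $\|(F_0-P)/\Phi\|_2^2=O(t)$.

The projection of $F_0$ in $L^2(\sigma)$ on the polynomials of degree at most $m$ has squared norm $K_m$. Hence $0\le\int|F_0|^2d\sigma-K_m=O(t)$, which proves both assertions. $\square$

Corollary 1 follows from Theorems 1 and 2. Indeed, (11) gives $g\ge Cg\ge C^\gamma$ on a half-line for some $\gamma$. The statement about bands follows from $C(\theta)|H(\theta)-H'(\theta)|\le d(H,H')$.

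**Proof of Theorem 3.** Let $m=\lfloor c\log n\rfloor$, with $c$ so small that $\epsilon_n^*e^{c_1m}\le e^{-(c_0+2)m}$ for large $n$. No constant below depends on the sample.

*Step 1. Reduction to exact moments.* Fix $G_0\in\mathcal C_n$. Let $\nu$ be Lebesgue measure on $[\tau(m),2\tau(m)]$, and put $G_1=\chi G_0+e^{-m}\nu$. This measure is supported on $[0,T]$. For some $c_3>0$,

$$\sum_xf(x;G_1)\le1+e^{-c_3m},\qquad\sum_{x>m/2}f(x;G_1)\le e^{-c_3m}. \tag{23}$$

Given $H\in\mathcal C_n$, Lemmas 2 and 3 provide $v$ with $|v|\le e^{-m}$ such that the nonnegative measure $H'=\chi H+(e^{-m}+v)\nu$ has $f(x;H')=f(x;G_1)$ for $x\le m$. Moreover $d(H,H')=o(t_n)$, by (20).

Let $\mu_x,a_k,h_k,Y_k,K_k$ refer to $C\,dG_1$. By Lemma 4, $D_m/D_{\lceil m/2\rceil}\ge\{c\tau(m)\}^{m-\lceil m/2\rceil}$. Hence there is an index $j$ with

$$m/2<j\le m,\qquad a_{j-1}^2\ge c_4\tau(m), \tag{24}$$

where $c_4>0$ is a constant.

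*Step 2. New Stieltjes coefficients.* Let $L$ be a large constant, to be chosen in Step 3. Put $s_k=L/\sqrt{\tau(k)}$ and $\zeta=Y_{j+1}/Y_j$. Define $\tilde h_k=h_k$ for $k<j$, and

$$\tilde h_j=\max(h_j,\zeta s_j),\qquad\tilde h_k=\begin{cases}\zeta s_k,&k>j,\ k-j\text{ even},\\ s_k/\zeta,&k>j,\ k-j\text{ odd}.\end{cases}$$

Let $\tilde\mu$ be a measure with these coefficients, and mark the associated quantities with tildes.

For $k\ge j$, let $Z_k$ be $\tilde Y_k/Y_j$ if $k-j$ is even, and $\tilde Y_k/Y_{j+1}$ if it is odd. By (16), $Z_j=1$, $Z_{j+1}\le1+s_j$, and $Z_{k+1}=Z_{k-1}+s_kZ_k$ for $k>j$. Thus

$$\tilde K_\infty/K_j\le\prod_{k\ge j}(1+s_k)^2=1+O(t_n).$$

Put $j'=j$ if $\tilde h_j=h_j$. Otherwise put $j'=j-1$, and note that then $K_{j-1}/K_j=1-h_j/\zeta\ge1-s_j$. In both cases $\tilde\Delta_{j'}=O(t_n)$, and $\tilde\mu$ and $C\,dH'$ have the same moments up to order $j'$. By Lemma 1, every $H\in\mathcal C_n$ is within $O(t_n)$ of a measure $H''$ with

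$$f(x;H'')=q(x)\tilde\mu_x\quad\text{for all }x. \tag{25}$$

*Step 3. The total mass.* We have $\tilde a_k\le a_k$ for $k<j$, and $\tilde a_k^2\le\tau(k+1)/L^2$ for $k\ge j$. By (15), $\tilde\mu_x\le\mu_x$ for $x\le j$.

Since $G_1$ is supported on $[0,T]$, every $a_k^2$ is at most $T$. There are at most $4^x$ paths in (15). Hence, for $x>\kappa m$,

$$q(x)\tilde\mu_x\le2\{4B\max(\lambda\kappa^{-\beta_1},L^{-2})\}^x\le2^{1-x},$$

provided that $L^2\ge8B$ and $\kappa\ge1$ is large. Fix such a $\kappa$.

Now let $j<x\le\kappa m$. By (24), $\tilde a_k^2\le\epsilon a_{j-1}^2$ for $j\le k<x$, where $\epsilon=\kappa^{\beta_2}/(c_4L^2)$. Given a path, replace each maximal stretch of $2l$ steps at levels $\ge j$ by $l$ round trips $j\to j-1\to j$.

A preimage of the resulting path is specified by choosing a subset of its round trips, and one of at most $4^l$ stretches for each maximal run of $l$ consecutive chosen trips. A stretch has new weight at most $\epsilon^l$ times the old weight of the trips that replace it. There are at most $x$ round trips, so

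$$\tilde\mu_x\le(1+4\epsilon)^x\mu_x.$$

Choose $L$ so large that $4\epsilon\kappa\le c_3/2$. Combining the three ranges of $x$ with (23), we get

$$\tilde M=\sum_xq(x)\tilde\mu_x\le1+e^{-cm}.$$

*Step 4. Normalization.* All the measures $H''$ in (25) have mass $\tilde M$. If $\tilde M\ge1$, divide them by $\tilde M$. Otherwise add to each the mass $1-\tilde M$ at one common point $\theta$ with $(1+\theta)^rC(\theta)\le e^{-m}$. Either operation moves them by $o(t_n)$, and produces members of $\mathcal G$ with a common probability function. Any one of them serves as $\hat G$. $\square$

**Proof of Corollary 2.** By Theorem 3, $\inf_\xi\sup_{H\in\mathcal C_n}\ell(H,\xi)\le R_\infty+O(t_n)$ whenever $\mathcal C_n$ is nonempty. The event $G\notin\mathcal C_n$ contributes $O(1/n)$ to the risk. $\square$

## Appendix III. Proofs of the Lower Bounds

**Lemma 5.** *Let* $G\in\mathcal G$ *have infinite support. For large* $m$ *there are* $H_0,H_1\in\mathcal G$ *with*

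$$\sum_x|f(x;H_j)-f(x;G)|\le e^{-cm},\qquad|\psi(H_1)-\psi(H_0)|\ge\frac1{K_{2m+1}(G)}-\frac{c'm}{\tau(m)}.$$

*The constants, and the threshold for* $m$, *do not depend on* $G$.

**Proof.** Let $\mu=C\,dG$ and $dH^j=A\,d\mu^{(2m+j)}$. By (15), $H^j$ has mass at most one, and $f(x;H^j)=f(x;G)$ for $x\le2m$. Lemma 3 (a) and (b), with $\epsilon=0$, give $\sum_x|f(x;\chi H^j)-f(x;\chi G)|\le e^{-cm}$. Thus the normalizing constants in (14) are $1+O(e^{-cm})$, and the first assertion follows. By Lemma 3 (c), $\psi(H_j)=\psi(H^j)+O(m/\tau(m))$. Now use (17). $\square$

**Proof of Theorem 4.** Let $m=\lceil c'\log n\rceil$, with $c'$ so large that the first bound in Lemma 5, plus $2e^{-m}$, is at most $n^{-2}$. Given any $G\in\mathcal G$, put $G'=(1-e^{-m})G+e^{-m}G_*$, where $G_*$ has density $(1+\theta)^{-2}$. Since $I(G')\supset(1-e^{-m})I(G)+e^{-m}G_*$, we have $\omega(G')\ge(1-e^{-m})\omega(G)$.

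Let $a_k,h_k,Y_k,K_k$ refer to $G'$. By (16) and $Y_{k+1}\ge Y_{k-1}$,

$$\frac{K_{k+1}}{K_{k-1}}=\Big(1+\frac{h_kY_k}{Y_{k-1}}\Big)\Big(1+\frac{h_{k+1}Y_{k+1}}{Y_k}\Big)\ge\big(1+\sqrt{h_kh_{k+1}}\big)^2=(1+1/a_k)^2.$$

Multiplying over $k\ge2m+2$ gives $K_\infty/K_{2m+1}\ge\prod_{k\ge2m+2}(1+1/a_k)$.

Both bounds of Lemma 4 apply to $G'$ for all $k\ge m$. So for $l\ge m$, the geometric mean of $a_l^2,\ldots,a_{2l-1}^2$ is $(D_{2l}/D_l)^{1/l}\le c'\tau(l)$. By the convexity of $\log(1+e^u)$,

$$\sum_{k=l}^{2l-1}\log(1+1/a_k)\ge l\log\big(1+c/\sqrt{\tau(l)}\big)\ge c\sum_{k=l}^{2l-1}\tau(k)^{-1/2}.$$

Summing over dyadic blocks yields $1/K_{2m+1}\ge\omega(G')(1+ct_n)$.

Lemma 5, applied to $G'$, now gives $H_0$ and $H_1$ such that

$$|\psi(H_1)-\psi(H_0)|\ge\omega(G)(1+ct_n)-o(t_n),\qquad\sup_{\mathcal E}|P_{H_j}(\mathcal E)-P_G(\mathcal E)|\le\frac1{2n}. \tag{26}$$

The supremum is over events determined by the sample, and the term $o(t_n)$ is uniform in $G$.

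(i) An honest interval contains both $\psi(H_0)$ and $\psi(H_1)$ with $P_G$-probability at least $1-2\alpha-1/n$. For large $n$, one of these two values lies at distance at least $c\,\omega(G)t_n$ from $\psi(I(G))$. An honest set contains the corresponding $H_j$ with $P_G$-probability at least $1-\alpha-1/n$. Since $|\psi(H)-\psi(H')|\le d(H,H')$, this proves (13).

(iii) We may assume $\epsilon_n\ge t_n$. Choose a summable sequence $h_k\ge L/\sqrt{\tau(k+1)}$ such that $\sum_{k>2m+1}h_k\ge\sqrt{\epsilon_n}$ for all large $n$. Let $\mu$ have these Stieltjes coefficients. By (15),

$$q(x)\mu_x\le\mu_0(2^{\beta_2+2}B/L^2)^x.$$

So for large $L$ the measure $A\,d\mu$ is finite, and we let $G$ be its normalization. By (16), the $Y_k$ lie between two positive constants. Hence $G$ is not identified, and $1/K_{2m+1}(G)-\omega(G)\ge c\sqrt{\epsilon_n}$. Apply Lemma 5 to $G$ itself and argue as in (i).

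(ii) We have $R_\infty=\sup_G\omega(G)/2$, which is positive by (iii). The two-point bound and (26) give

$$R_n\ge\tfrac12|\psi(H_1)-\psi(H_0)|(1-1/n)\ge\tfrac12\omega(G)(1+ct_n)-o(t_n).$$

Take the supremum over $G$. $\square$

**Proof of Theorem 5.** The upper bound follows from Theorem 1, with $\hat I=\mathcal C_n$ whenever this set is nonempty.

For the lower bound, define $\Phi$ and $\Phi_k$ as in the proof of Theorem 2, now with $b_j=j^{\beta/2}/L$. For $|\eta|\ge1$ and $L\ge1$ we have $\log|\Phi(\eta)|^2\asymp|L\eta|^{2/\beta}$. Fix $L$ so large that $|\Phi(\eta)|\ge A(\eta^2)$ for $|\eta|\ge1$.

Let $\Gamma$ be a polynomial of degree $m$, with zeros in the lower half-plane, such that $|\Gamma(\eta)|^2=1+(\eta^2/m^\beta)^m$ on the real line. Put

$$\sigma_0=|\Phi|^{-2}d\eta,\qquad\sigma_1=|\Phi\Gamma|^{-2}d\eta,\qquad M_j=\int A(\eta^2)d\sigma_j.$$

Let $G_j\in\mathcal G$ be the image of $A(\eta^2)d\sigma_j/M_j$ under $\eta\mapsto\eta^2$. Splitting the integrals at $\eta^2=m^\beta/2$ shows that $|M_1-M_0|$ and the total variation of $G_1-G_0$ are $O(e^{-cm})$. Also $\log|\Gamma(\eta)|^2\le\log2+\beta|\eta|^{2/\beta}$. Hence both $G_j$ satisfy the density condition of $\mathcal G_\beta(\gamma,M)$ for large $\gamma$ and $M$ that do not depend on $m$.

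Write $\Lambda(P)=\{|P(i)|^2-|P(-i)|^2\}/(4\pi)$. This is the value at $(i,i)$ of the reproducing kernel of the space $\mathcal H$ formed from $P$ in place of $\Phi$. If $P$ is a polynomial of degree $k+1$ with zeros in the lower half-plane, that space consists of the polynomials of degree at most $k$. Now $K_k(\sigma)$ is the maximum of $|F(i)|^2/\int|F|^2d\sigma$ over those polynomials. Therefore

$$\Lambda(\Phi_{k+1})\le K_k(\sigma_0)\le\Lambda(\Phi),\qquad K_k(\sigma_0)\le K_k(\sigma_1)\le\Lambda(\Phi\Gamma),$$

and $K_k(\sigma_1)\ge\Lambda(\Phi_{k+1-m}\Gamma)$ for $k\ge2m$.

We have $\Phi_k(\pm i)=\Phi(\pm i)+O(k^{1-\beta/2})$. The $m$ zeros of $\Gamma$ have modulus $m^{\beta/2}$, so $\log|\Gamma(\pm i)|=O(m^{1-\beta/2})$. It follows that $K_\infty(\sigma_0)=\Lambda(\Phi)$, that $K_\infty(\sigma_1)=\Lambda(\Phi\Gamma)$, and that $\Delta_k(G_j)\le c'k^{1-\beta/2}$ uniformly in $k$ and large $m$. Thus both $G_j$ belong to $\mathcal G_\beta(\gamma,M)$.

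By Poisson's formula,

$$\log|\Gamma(i)|=\frac1\pi\int\frac{\log|\Gamma(\eta)|}{1+\eta^2}d\eta\ge cm^{1-\beta/2}.$$

Since $|\Gamma(-i)|\le|\Gamma(i)|$, we get $\Lambda(\Phi\Gamma)\ge|\Gamma(i)|^2\Lambda(\Phi)$. Finally, $\omega(G_j)=1/\{M_jK_\infty(\sigma_j)\}$. Hence, for large $m$,

$$2d_H(I(G_0),I(G_1))\ge\omega(G_0)-\omega(G_1)\ge cm^{1-\beta/2}.$$

Take $m=\lceil c'\log n\rceil$ with $c'$ large. The laws of the sample under $G_0$ and $G_1$ are then within $o(1)$ in total variation, and the two-point bound completes the proof. $\square$
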